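# The Cost of Certifying Randomized Smoothing from Retained Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered randomized smoothing takes a vote among the Gaussian proposals that a filter retains. Known certificates for this vote need either the retention probability or a proof that the retained set has suitable geometry. We ask what can be certified with neither, from retained points and their labels alone. The cost is governed by the envelope mass $S$, the integral of the largest conditional density over the centers to be certified. On every instance, a certifier that is sound for all filters needs $\Omega(S)$ retained samples, whatever proposal laws it uses. One algorithm matches this bound for every filter and every compact threat set on which the vote has a fixed margin. Its overhead is polynomial in the dimension, in $\log S$, and in the range of the log retention probability. For convex and band filters we also determine the certifiable Euclidean radius, including its leading constant. With $N$ samples it is $(1+o(1))\sigma^2\log N/\sqrt V$, where $V$ is the trace of the conditional covariance and $1\ll\log N\ll V/\sigma^2$. Calling the unchanged sampler at randomly shifted centers attains this radius.

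## 1 Introduction

Randomized smoothing certifies a classifier by counting votes under Gaussian noise of scale $\sigma$ (Cohen et al., 2019). Suppose that a constrained sampler returns a million feasible noisy inputs and that all of them vote for one label. A second feasible region with conditional mass $10^{-7}$ would probably have gone unseen. If it lies $100\sigma$ away, moving the center toward it by $0.17\sigma$ multiplies its relative weight by about $e^{17}>10^7$. The unseen region then decides the vote.

Khilji, Furutanpey, and Dustdar (2026) show that the conditional label probabilities at one center imply no positive radius. They give two remedies. The first counts rejected proposals and certifies joint retention-and-label masses. The second starts from a proof that the retained set is convex, or that its conditional covariance is uniformly bounded. Neither applies to a black-box sampler that returns feasible points without reporting rejections.

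Such a sampler still reveals where the retained points lie, and it can be called with other proposals. This raises two questions. How many retained samples does a certificate require when nothing is assumed about the filter, and what radius does a given budget buy?

The first question has an answer for each individual filter. The conditional densities of the centers under attack have an upper envelope. Its mass counts the places in which a wrong label could hide, and a sound certifier must visit most of them. Conversely, sampling from the envelope suffices, and the envelope can be learned during certification.

The second question has a closed-form answer when the retained law is concentrated. A certificate that assumes a covariance bound is governed by the largest eigenvalue of the conditional covariance. A certificate that relies on samples alone is governed by the trace.

**Contributions.**

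- We characterize the sample cost of certification for every filter and compact threat set. A $\delta$-sound certifier accepts with probability at most $\delta+N/S$, and Algorithm 1 succeeds with a budget nearly linear in $S$.
- We identify $\sigma^2\log N/\sqrt V$ as the sharp Euclidean radius for concentrated retained laws. Algorithm 2 attains it by changing only the center, with no further dependence on dimension or retention.
- We separate the forms of access. Labels alone certify nothing, and neither do points drawn only at the nominal center. For some filters, changing only the center is superpolynomially more expensive than changing the proposal law.

## 2 Retained-sample certification

Let $G_b=\mathcal N(b,\sigma^2I_d)$ have density $\varphi_b$. An *instance* is a measurable set $K\subseteq\mathbb R^d$ of positive measure and a measurable task rule $f:\mathbb R^d\to\mathcal Y$, where $2\le|\mathcal Y|<\infty$. Following Khilji et al. (2026), define the occupancy, retained law, and conditional votes by
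$$
\zeta(b)=G_b(K),\qquad Q_b=G_b(\cdot\mid K),\qquad p_y(b)=Q_b\{f=y\}.
$$
Write $q_b$ for the density of $Q_b$. The filtered classifier is $g(b)=\arg\max_yp_y(b)$, with a fixed tie rule.

Fix a nominal center $a$, a proposed label $A$, and a compact *threat set* $\mathcal T$ of centers containing $a$. The instance has *margin* $\gamma\in(0,1]$ if $p_A(b)-p_y(b)\ge\gamma$ for all $b\in\mathcal T$ and $y\ne A$. Put $\chi_y=\mathbf 1\{f=A\}-\mathbf 1\{f=y\}$.

A *query* is an everywhere positive probability density $\pi$. Its answer is $(X,f(X))$ with $X\sim\pi(\cdot\mid K)$. A *center query* has $\pi=\varphi_c$, so it calls the deployed sampler at a center $c$ of the certifier's choice.

A *certifier* makes at most $N$ adaptive queries and then accepts or abstains. It is *$\delta$-sound* if it accepts with probability at most $\delta$ on every instance for which $g(b)\ne A$ at some $b\in\mathcal T$. Soundness must therefore hold for all filters. Geometric hypotheses will enter only in statements about when a certifier accepts.

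Some constructions use a *randomized filter*, which retains $x$ with probability $R(x)\in[0,1]$. Our algorithms and their proofs apply verbatim to these. Lemma 7 shows that they may also serve as adversaries against certifiers that are only required to be sound for sets.

## 3 Envelope mass controls the cost of certification

Define the *envelope mass*
$$
S=\int_K\max_{b\in\mathcal T}q_b(x)\,dx. \tag{1}
$$
It is finite and at least one. In universal coding it is called the Shtarkov integral of the family $(Q_b)_{b\in\mathcal T}$ (Shtarkov, 1987).

**Theorem 1 (Envelope lower bound).** *On every instance, every $\delta$-sound certifier with $N$ queries satisfies*
$$
\Pr(\text{accept})\le\delta+\frac NS .
$$

The bound holds even if the certifier was designed for the instance and every retained point has label $A$. The proof partitions $K$ according to the center with the largest density. One cell receives a wrong label and enough extra weight to win at its own center. For a suitable random cell, any query exposes the change with probability at most $1/S$. Appendix A gives the details.

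A proposal proportional to the envelope would bound all importance weights by $S$. The certifier cannot form this proposal because $\zeta(b)$ is unknown. Algorithm 1 maintains a guess $z(b)$ for the occupancy, up to a common factor, and corrects it in rounds. Its final test is valid whether or not the guess is accurate.

---

**Algorithm 1** Envelope certification

**Fixed inputs** threat set $\mathcal T$, scale $\sigma$, label $A$
**Statistical inputs** budget $\bar S\ge1$, rounds $J\ge0$, batch size $n$, margin $\gamma$, error $\delta$

1. Set $\nu\gets1/(8\bar S)$ and $z(b)\gets1$ for all $b\in\mathcal T$.
2. For $j=1,\dots,J+1$:
   - Set $\Pi(x)\gets\max_{b\in\mathcal T}\varphi_b(x)/z(b)$ and $h_b(x)\gets\varphi_b(x)/(z(b)\Pi(x))$.
   - Draw fresh retained samples $X_1,\dots,X_n$ with proposal $\pi\propto\Pi$.
   - If $j\le J$, set $z(b)\gets z(b)\bigl(\nu+\frac1n\sum_ih_b(X_i)\bigr)$.
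3. From the last batch, set $H_y(b)\gets\sum_ih_b(X_i)\mathbf 1\{f(X_i)=y\}$.
4. Accept if, for all $b\in\mathcal T$ and $y\ne A$,
$$H_A(b)-H_y(b)\ge\frac\gamma4\bigl(H_A(b)+H_y(b)\bigr)+\frac4\gamma\log\frac1\delta .$$

---

Let $\Delta=\log(\max_{\mathcal T}\zeta/\min_{\mathcal T}\zeta)$.

**Theorem 2 (Envelope certificate).** *Algorithm 1 is $\delta$-sound for every choice of its inputs. There is a universal constant $C$ with the following property. If the instance has margin $\gamma$, $\bar S\ge S$, $J\ge\Delta$, and*
$$
n\ge\frac{C\bar S}{\gamma^2}\left(d\log(2\bar S)+\log\frac{(J+1)|\mathcal Y|}{\delta}\right),
$$
*then the algorithm accepts with probability at least $1-\delta$.*

For fixed $\gamma$, $|\mathcal Y|$, and $\delta<1/2$, the least budget $N^*$ that permits sound acceptance with probability $1-\delta$ therefore satisfies
$$
(1-2\delta)S\le N^*\le O\bigl(S(1+\Delta)\,[\,d\log(2S)+\log(2+\Delta)\,]\bigr). \tag{2}
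$$
If $\mathcal T$ lies within distance $r$ of $a$, then
$$
\Delta\le\frac{2r}\sigma\sqrt{2\log\frac1{\zeta(a)}}+\frac{r^2}{2\sigma^2}. \tag{3}
$$
The overhead in (2) thus remains polynomial when retention is exponentially small. Appendix B proves Theorem 2 and (3).

**Evaluating the envelope.** Let $X\sim Q_a$, $m=\mathbb EX$, and $V=\operatorname{tr}\operatorname{Cov}(X)$. Call the instance *$v$-concentrated* if every convex 1-Lipschitz $F$ satisfies
$$
\log\mathbb Ee^{s(F(X)-\mathbb EF(X))}\le vs^2/2\qquad\text{for all }s\in\mathbb R .
$$
Every convex $K$ has this property with $v=\sigma^2$ (Bobkov and Ledoux, 2000). The nonconvex band filters of Khilji et al. (2026) have it with $v=O(\sigma^2)$. Their retained law is the product of a Gaussian and independent coordinates of range at most $2\sigma$. One applies Gaussian concentration to the first factor and Talagrand's convex concentration inequality to the rest (Ledoux, 2001).

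**Proposition 3 (Envelope mass and conditional width).** *If the instance is $v$-concentrated and $\mathcal T$ lies within distance $r$ of $a$, then*
$$
\left|\log S-\frac1{\sigma^2}\,\mathbb E\max_{b\in\mathcal T}\langle b-a,X-m\rangle\right|\le\frac{vr^2}{2\sigma^4}.
$$

For a convex filter, an $\ell_1$ ball of radius $\sigma$ has $\log S\le\sqrt{2\log(2d)}+1/2$. A Euclidean ball of the same radius has $\log S=\sqrt V/\sigma+O(1)$. When $K=\mathbb R^{3072}$, the latter envelope mass exceeds $10^{23}$.

## 4 Certifying with the deployed sampler

For Euclidean balls and concentrated laws, center queries already attain the exponent in Theorem 1. The factors $d$ and $\Delta$ also disappear.

**Theorem 4 (Sharp radius).** *Fix $\varepsilon,\gamma,\delta\in(0,1)$ and $\mathcal Y$. Consider any sequence of $v$-concentrated instances and budgets with $N\to\infty$ and $v\log N=o(V)$. Let $\mathcal T$ be the closed Euclidean ball of radius $r>0$ around $a$, and put*
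$$
r_N=\frac{\sigma^2\log N}{\sqrt V}.
$$

1. *If $r\ge(1+\varepsilon)r_N$, every $\delta$-sound certifier with $N$ arbitrary queries accepts with probability at most $\delta+o(1)$.*
2. *If $r\le(1-\varepsilon)r_N$ and the instance has margin $\gamma$, Algorithm 2 accepts with probability $1-o(1)$ using at most $N$ center queries.*

*Algorithm 2 is $\delta$-sound over all instances, in every dimension and for every $r$, once $N$ exceeds a constant depending only on its inputs $\kappa,\gamma,\delta$.*

When $v\log^2N=o(V)$, a vote gap of $2\gamma$ at $a$ alone implies the margin condition for large $N$. Indeed, $D_{\rm KL}(Q_a\|Q_b)\le vr_N^2/(2\sigma^4)\to0$ throughout the ball, and Pinsker's inequality applies.

---

**Algorithm 2** Certification by shifted centers

**Fixed inputs** center $a$, scale $\sigma$, radius $r$, label $A$
**Statistical inputs** budget $N$, fixed slack $\kappa\in(0,\varepsilon/5]$, margin $\gamma$, error $\delta$

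1. Set $n\gets\lfloor N/3\rfloor$, $\lambda\gets(1-3\kappa)\log n$, and $D\gets\sigma^2\lambda/r$. Let $\widehat m$ be the mean of $n$ samples from $Q_a$.
2. Draw fresh $X_1,\dots,X_n\sim Q_a$ and set $W_i\gets X_i-\widehat m$. Abstain if some $\|W_i\|>D$, or if $\langle W_i,W_j\rangle>\kappa^2D^2/2$ for some $i\ne j$.
3. Draw $n$ independent centers from $\mathcal N(a,(2r^2/\lambda)I_d)$ and one retained sample at each. Abstain if any of these samples is farther than $D$ from $\widehat m$.
4. Accept if, for all $y\ne A$ and $\|\theta\|\le r/\sigma^2$,
$$\frac1n\sum_i\chi_y(X_i)\exp\bigl(\min\{\langle\theta,W_i\rangle,\kappa\lambda\}\bigr)>\frac\gamma2 .$$

---

Mass within distance $D$ of $\widehat m$ gains a factor of at most $e^\lambda\ll n$ under a shift of length $r$. Steps 2 and 4 can therefore account for it at the nominal center. Farther mass may be arbitrarily rare and still change the vote. By log-convexity, any such mass grows by a further large factor when the shift is doubled. A center in Step 3 moves that far in the relevant direction with probability about $e^{-\lambda}$, so one of the $n$ draws reveals it. The full proof is in Appendix C.

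Algorithm 2 uses both the sample locations and the freedom to move the center. Neither can be dropped.

**Proposition 5 (Labels or nominal samples are insufficient).** *Let $\mathcal T$ be a ball of positive radius around $a$. Suppose a $\delta$-sound certifier either makes center queries and sees only labels, or sees points and labels but queries only $\varphi_a$. For every finite $N$, it accepts with probability at most $\delta$ on every instance with bounded $K$.*

The first case extends the conditional-only impossibility of Khilji et al. (2026, Proposition 8) to votes sampled at adaptively chosen centers. Without concentration, center queries can also fall far short of the envelope bound.

**Proposition 6 (Center queries can be much weaker).** *Let $\sigma=1$, let $\mathcal T$ be the unit ball around $a$, and fix $\delta$ and $\mathcal Y$. For each $d$ there is an instance with a randomized filter and margin one for which $S\le2e$ and $\Delta\le3$. Algorithm 1 certifies it with $O(d)$ samples. Every $\delta$-sound certifier with at most $e^{\sqrt d/14}$ center queries accepts it with probability at most $\delta+o(1)$ as $d\to\infty$.*

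Both constructions are in Appendix D.

## 5 Related work

Rejection-aware smoothing certifies joint Gaussian events (Sheikholeslami et al., 2022). Khilji et al. (2026) is the closest work. It studies the conditional laws used here and proves the joint-mass and covariance certificates, together with the impossibility result that prompted our question. For unfiltered smoothing, Li et al. (2022) and Ettedgui et al. (2022) strengthen certificates by sampling from additional noise laws. Their sampling densities are fully known, whereas ours contain an unknown filter and normalizer.

For the unconditioned Gaussian family and a convex set of centers, Mourtada (2023) identifies the Shtarkov integral with the Wills functional. The same integral is the total sensitivity of Langberg and Schulman (2010), and sampling from a known envelope is their sensitivity sampling. The update of $z$ follows the flat-histogram idea of multicanonical sampling (Berg and Neuhaus, 1992). Our analysis of it uses the deviation bound of Li, Long, and Srinivasan (2001). We add a finite-round guarantee with unknown occupancies, a test that is valid for every guess, and a lower bound on each instance.

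That unseen mass can defeat empirical diagnostics is classical (Bahadur and Savage, 1956; Chatterjee and Diaconis, 2018). Our queries are a weighted form of conditional sampling (Canonne et al., 2015). Requiring soundness everywhere and success on benign instances follows testable learning (Rubinfeld and Vasilyan, 2023). Step 3 of Algorithm 2 is related to the use of random directions to estimate radii of convex bodies (Brieden et al., 2001).

## 6 Limitations and conclusion

We count retained samples and do not charge for producing them. The lower bounds concern black-box access. They do not apply when the filter can be inspected, and rejection counts can beat them when retention is moderate. Algorithm 1 is not claimed to be computationally efficient, and we do not know the optimal overhead in (2). Algorithm 2 has an efficient version for polynomial budgets, given in Appendix C. Its sharp constant is asymptotic, and we report no experiments.

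A filtered classifier can be certified without its retention probability and without a geometric premise. The price is the envelope mass of its conditional laws. For convex and band filters, a Euclidean radius $r$ in the regime of Theorem 4 costs $\exp((1+o(1))r\sqrt V/\sigma^2)$ retained samples.

## Appendix A Hidden cells and the envelope lower bound

**Lemma 7 (Randomized adversaries).** *Let $R$ be a randomized filter with task rule $f$. Suppose that some label has a strictly larger vote than $A$ at some $b\in\mathcal T$. Then every $\delta$-sound certifier accepts $(R,f)$ with probability at most $\delta$.*

*Proof.* Partition $\mathbb R^d$ into cubes of side $h$ and give each cube an independent uniform variable on $[0,1]$. Let $K_h$ be the set of points $x$ whose cube variable is below $R(x)$. For any probability density $\pi$ and measurable $E$, the variable $\pi(K_h\cap E)$ has mean $\int_ER\pi$. Its variance is at most the largest $\pi$-mass of a cube, which tends to zero with $h$.

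Let $\Omega_h$ be the event that some label has strictly larger joint mass than $A$ at $b$ in the instance $(K_h,f)$. Then $\Pr(\Omega_h)\to1$. On $\Omega_h$, the certifier accepts $(K_h,f)$ with probability at most $\delta$.

Assume without loss of generality that exactly $N$ queries are made. Fix the certifier's random seed and distinct answers $x_1,\dots,x_N$. These determine the queries $\pi_1,\dots,\pi_N$. For small $h$ the answers lie in different cubes, so all belong to $K_h$ with probability $\prod_iR(x_i)$. Since $\pi_i(K_h)\to\int R\pi_i>0$ in probability,
$$
\liminf_{h\to0}\mathbb E\left[\mathbf 1_{\Omega_h}\prod_i\frac{\mathbf 1_{K_h}(x_i)\pi_i(x_i)}{\pi_i(K_h)}\right]\ge\prod_i\frac{R(x_i)\pi_i(x_i)}{\int R\pi_i}.
$$
The right side is the transcript density under $R$. Integrating over accepting transcripts and seeds, with Fatou's lemma, proves the claim. ∎

We also use a standard coupling bound. Run a certifier on two instances with the same seed, and couple the answers maximally until they first differ. The acceptance probabilities then differ by at most
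$$
\mathbb E\sum_{i=1}^Nd_i, \tag{4}
$$
where $d_i$ is the total variation distance between the two answer laws for the $i$th query. The expectation is under the first instance.

*Proof of Theorem 1.* Choose $b_1,\dots,b_k\in\mathcal T$. Partition $K$ into measurable cells $K_j$ such that $q_{b_j}=\max_lq_{b_l}$ on $K_j$. Put
$$
w_j=Q_{b_j}(K_j),\qquad S_k=\sum_jw_j=\int_K\max_jq_{b_j}.
$$
Fix a label $B\ne A$. For each $j$ with $w_j>0$, define an alternative instance. It retains points of $K_j$ with probability one and labels them $B$. It retains points of $K\setminus K_j$ with probability $w_j$ and leaves their labels unchanged.

At $b_j$, the joint mass of $B$ is at least $w_j\zeta(b_j)$. The joint mass of $A$ is at most $w_j(1-w_j)\zeta(b_j)$. By Lemma 7, the alternative is accepted with probability at most $\delta$.

Consider a query whose retained law is $P$ under the original instance. Under the alternative it is
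$$
P'=\frac{\mathbf 1_{K_j}+w_j\mathbf 1_{K\setminus K_j}}{P(K_j)+w_j(1-P(K_j))}\,P .
$$
The denominator is at least $w_j$. Hence $P'\le P$ outside $K_j$, where the labels also agree. The answer laws are therefore within total variation $P'(K_j)\le P(K_j)/w_j$.

Let $P_i$ be the retained law of the $i$th query under the original instance. By (4),
$$
\Pr(\text{accept})\le\delta+\frac1{w_j}\,\mathbb E\sum_iP_i(K_j).
$$
Multiply by $w_j/S_k$ and sum over $j$. The cells are disjoint, so $\Pr(\text{accept})\le\delta+N/S_k$. Along a dense sequence of centers, continuity of $b\mapsto q_b(x)$ and monotone convergence give $S_k\uparrow S$. ∎

**Very small retention.** Replace the original filter by $t\mathbf 1_K$, which has the same retained laws. For small $t$, the $j$th alternative can be scaled by a factor of at most $t/w_j$ to have exactly the same occupancy at $a$. As $t\to0$, any $N$ raw proposals are all rejected with probability tending to one under each of these filters. Theorem 1 therefore persists in this limit for certifiers that are told $\zeta(a)$ and may draw $N$ raw proposals, provided they are sound for randomized filters.

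## Appendix B Learning the envelope

We use the following form of the theorem of Li, Long, and Srinivasan (2001). Let $\mathcal H$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $k$, and let $\alpha,\nu\in(0,1/2]$. If
$$
n\ge\frac{C}{\alpha^2\nu}\left(k\log\frac1\nu+\log\frac1\eta\right),
$$
then, with probability at least $1-\eta$, the empirical means of $n$ independent samples satisfy
$$
|\widehat{\mathbb E}h-\mathbb Eh|\le\alpha(\mathbb Eh+\nu)\qquad\text{for all }h\in\mathcal H. \tag{5}
$$

In each round, the class $\{h_b\}$ consists of functions $\psi(x)e^{\langle\theta,x\rangle+c}$ with one fixed $\psi\ge0$. The same holds for each class $\{h_b\mathbf 1\{f=y\}\}$. Comparing such a function with a positive threshold is an affine inequality in $(\theta,c)$. These classes therefore have pseudo-dimension at most $d+1$.

*Proof of Theorem 2.* The guess $z$ remains positive and continuous on $\mathcal T$. Thus $\Pi$ is positive and integrable, and $0\le h_b\le1$. Conditionally on earlier rounds, a sample of the current round satisfies
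$$
\mu(b):=\mathbb Eh_b(X)=\frac{\zeta(b)}{z(b)\int_K\Pi},\qquad
\mathbb E\bigl[h_b(X)\mathbf 1\{f(X)=y\}\bigr]=p_y(b)\mu(b). \tag{6}
$$

*Soundness.* Suppose $p_y(b)\ge p_A(b)$ for some $b\in\mathcal T$ and $y\ne A$, and fix this pair. In the last round, the variables $\xi_i=h_b(X_i)\chi_y(X_i)$ lie in $[-1,1]$ and have nonpositive mean by (6). For $t=\gamma/4$,
$$
e^{t\xi_i-t^2|\xi_i|}\le e^{t\xi_i-t^2\xi_i^2}\le1+t\xi_i .
$$
Hence $\exp(t\sum_i\xi_i-t^2\sum_i|\xi_i|)$ has mean at most one. Acceptance forces it to be at least $1/\delta$. Markov's inequality proves soundness.

*Progress.* Apply (5) with $\alpha=1/3$ in each of the first $J$ rounds, and with $\alpha=\gamma/16$ to each label in the last round. For the stated $n$, all these events hold together with probability at least $1-\delta$. We work on their intersection.

Let $\Gamma=\max_{\mathcal T}\mu/\min_{\mathcal T}\mu$, which initially equals $e^\Delta$. By (6), the sampling density $\mathbf 1_K\Pi/\int_K\Pi$ equals $\max_b\mu(b)q_b$. Integration gives $1\le S\max\mu$, so
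$$
\min\mu\ge\frac1{S\Gamma}. \tag{7}
$$
Let $\widehat\mu(b)$ be the empirical mean of $h_b$. After an update, the new mean is proportional to $\mu/(\widehat\mu+\nu)$. By (5), $\widehat\mu+\nu$ lies between $\frac23(\mu+\nu)$ and $\frac43(\mu+\nu)$. The new ratio is therefore at most
$$
2\left(1+\frac\nu{\min\mu}\right)\le2+2\nu S\Gamma\le2+\frac\Gamma4 .
$$
After $J\ge\Delta$ updates, $\Gamma\le8/3+4^{-J}e^\Delta\le4$. Equation (7) then gives $\mu(b)\ge\nu$ for every $b$.

*Acceptance.* In the last round, (5) gives $|H_y(b)/n-p_y(b)\mu(b)|\le\gamma\mu(b)/8$ for all $y$ and $b$. With margin $\gamma$, this implies $H_A-H_y\ge\frac34\gamma n\mu$ and $H_A+H_y\le\frac54n\mu$. Consequently
$$
H_A-H_y-\frac\gamma4(H_A+H_y)\ge\frac7{16}\gamma n\nu\ge\frac4\gamma\log\frac1\delta
$$
when $C$ is large enough. ∎

*Proof of (3).* Let $m_b$ be the mean of $Q_b$. Then $\nabla\log\zeta(b)=(m_b-b)/\sigma^2$. The variational formula for KL, applied to linear functions, gives
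$$
\frac{\|m_b-b\|^2}{2\sigma^2}\le D_{\rm KL}(Q_b\|G_b)=\log\frac1{\zeta(b)} .
$$
Thus $\sqrt{2\log(1/\zeta)}$ is $1/\sigma$-Lipschitz. If its value at $a$ is $\ell$, then $2\Delta\le(\ell+r/\sigma)^2-(\ell-r/\sigma)_+^2\le4\ell r/\sigma+r^2/\sigma^2$. ∎

## Appendix C Conditional width and the sharp radius

Translate and rescale so that $a=0$ and $\sigma=1$.

*Proof of Proposition 3.* On $K$,
$$
\frac{q_b(x)}{q_0(x)}=e^{\langle b,x-m\rangle-\Psi(b)},\qquad
\Psi(b)=\log\mathbb Ee^{\langle b,X-m\rangle}=D_{\rm KL}(Q_0\|Q_b).
$$
Concentration gives $0\le\Psi(b)\le vr^2/2$ on $\mathcal T$. The function $F(x)=\max_{b\in\mathcal T}\langle b,x-m\rangle$ is convex and $r$-Lipschitz, and
$$
e^{-vr^2/2}\,\mathbb Ee^{F(X)}\le S\le\mathbb Ee^{F(X)} .
$$
Apply Jensen's inequality on the left and concentration on the right. ∎

*Proof of Theorem 4, part 1.* Concentration gives $\operatorname{Var}\|X-m\|\le v$, so $\mathbb E\|X-m\|\ge\sqrt{V-v}$. At $r=(1+\varepsilon)r_N$, Proposition 3 yields
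$$
\log S\ge r\sqrt{V-v}-vr^2/2=(1+\varepsilon-o(1))\log N .
$$
The envelope mass increases with $r$, so Theorem 1 completes the proof. ∎

### Soundness of Algorithm 2

No concentration is assumed in this argument. Define
$$
\beta=\frac{\max\{4/\kappa^2,\,8\log(1/\delta)\}}n,\qquad
M=e^{1+(1+2\kappa)\lambda}+\beta e^{1+2\lambda},\qquad
\eta=2\sqrt{\beta M}.
$$
Then $\eta>\beta$. Since $e^\lambda=n^{1-3\kappa}$, we also have $\beta M=O(n^{-\kappa})$. For all $n$ above a constant depending only on $\kappa,\gamma,\delta$, it follows that
$$
\lambda\ge1,\qquad n\ge100\sqrt\lambda\,e^\lambda\log\frac1\delta,\qquad
\beta e^\lambda+\eta+e^{\kappa\lambda}\sqrt{\frac{2\log(1/\delta)}n}\le\frac\gamma2 . \tag{8}
$$

Suppose that $p_y(\theta)\ge p_A(\theta)$ for some $y\ne A$ and $\theta=tu$, where $\|u\|=1$ and $0\le t\le r$. Fix this witness and condition on $\widehat m$. For $X\sim Q_0$, put $W=X-\widehat m$ and
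$$
Z_E(c)=\mathbb E\bigl[e^{\langle c,W\rangle}\mathbf 1_E(X)\bigr],\qquad\text{so that}\qquad
Q_c(E)=\frac{Z_E(c)}{Z_E(c)+Z_{E^c}(c)} .
$$
Define the far region and the cap by
$$
\mathcal F=\{\|W\|>D\},\qquad \mathcal C=\{\|W\|\le D,\ \langle u,W\rangle>\kappa D\}.
$$
Exactly one of the following cases holds, and it is determined before Step 2.

*Case 1: $Q_0(\mathcal F\cup\mathcal C)>\beta$.* Suppose Step 2 passes. Then no sample lies in $\mathcal F$. If $k$ samples lie in $\mathcal C$, then
$$
k^2\kappa^2D^2\le\Bigl\|\sum_{X_i\in\mathcal C}W_i\Bigr\|^2\le kD^2+\frac{k^2\kappa^2D^2}2 .
$$
Thus $k\le2/\kappa^2\le n\beta/2$. By the Chernoff bound, this has probability at most $e^{-n\beta/8}\le\delta$.

*Case 2: $Q_0(\mathcal F\cup\mathcal C)\le\beta$ and $Z_{\mathcal F}(\theta)>\eta$.* Here $t>0$, because $Z_{\mathcal F}(0)\le\beta<\eta$. A center in Step 3 has variance $2r^2/\lambda=2\lambda/D^2$ in every direction. Write it as $c=su+\xi$ with $\xi\perp u$, and condition on a value $s\in[2r,\,2r+1/D]$.

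The function $\log Z_{\mathcal F}$ is convex and $s\ge2t$. Hence
$$
Z_{\mathcal F}(su)\ge Z_{\mathcal F}(tu)\left(\frac{Z_{\mathcal F}(tu)}{Z_{\mathcal F}(0)}\right)^{s/t-1}\ge\frac{\eta^2}\beta=4M .
$$
Convexity also gives $Z_{\mathcal F}(su+\xi)+Z_{\mathcal F}(su-\xi)\ge2Z_{\mathcal F}(su)$. Since $\xi$ is symmetric, $Z_{\mathcal F}(c)\ge4M$ with probability at least $1/2$.

Now take a point outside $\mathcal F$ and write $\omega=\langle u,W\rangle/D\in[-1,1]$. Since $rD=\lambda$,
$$
\mathbb E_\xi e^{\langle c,W\rangle}\le\exp\bigl(1+2\lambda\omega+\lambda(1-\omega^2)\bigr).
$$
This is at most $e^{1+(1+2\kappa)\lambda}$ when $\omega\le\kappa$, and at most $e^{1+2\lambda}$ on $\mathcal C$. Therefore $\mathbb E_\xi Z_{\mathcal F^c}(c)\le M$. By Markov's inequality, $Z_{\mathcal F^c}(c)\le4M$ with probability at least $3/4$. Both events hold with probability at least $1/4$, and then $Q_c(\mathcal F)\ge1/2$.

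In standard units, the interval for $s$ is $[\sqrt{2\lambda},\sqrt{2\lambda}+1/\sqrt{2\lambda}]$. Each sample in Step 3 therefore lies in $\mathcal F$ with probability at least
$$
\frac18\cdot\frac{e^{-\lambda-5/4}}{\sqrt{4\pi\lambda}}\ge\frac{e^{-\lambda}}{100\sqrt\lambda}.
$$
By (8), Step 3 passes with probability at most $\delta$.

*Case 3: $Q_0(\mathcal F\cup\mathcal C)\le\beta$ and $Z_{\mathcal F}(\theta)\le\eta$.* At the witness, $\mathbb E[\chi_y(X)e^{\langle\theta,W\rangle}]\le0$. Clipping changes the integrand only where $\langle\theta,W\rangle>\kappa\lambda$, and this region lies in $\mathcal F\cup\mathcal C$. The statistic in Step 4 thus has mean at most $\beta e^\lambda+\eta$. Its summands have absolute value at most $e^{\kappa\lambda}$. By Hoeffding's inequality and (8), it exceeds $\gamma/2$ with probability at most $\delta$. ∎

### Acceptance by Algorithm 2

*Proof of Theorem 4, part 2.* Since $r\le(1-5\kappa)r_N$, for large $N$ we have
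$$
\sqrt V\le(1-2\kappa)D,\qquad v\log n=o(D^2).
$$
Also $\mathbb E\|\widehat m-m\|^2=V/n$. With probability at least $1-n^{-1/3}$, we therefore have $\|\widehat m-m\|\le Dn^{-1/3}\le\kappa D$. Condition on such an $\widehat m$.

*Distance tests.* Let $U=\|X-m\|$ and $s_0=(1-\kappa)D$. On $\mathcal F$ we have $U>s_0$. Jensen's inequality gives $\Psi(c)\ge0$, so
$$
Q_c(\mathcal F)\le\mathbb E\bigl[e^{\langle c,X-m\rangle}\mathbf 1\{U>s_0\}\bigr].
$$
Averaging over the centers in Step 3 bounds the probability of a far sample by $\mathbb E[e^{\lambda U^2/D^2}\mathbf 1\{U>s_0\}]$. This also bounds the probability of a far sample in Step 2.

For $s\ge s_0$ we have $\mathbb EU\le\sqrt V\le(1-\kappa)s$. Concentration then gives $\Pr(U>s)\le e^{-\kappa^2s^2/(2v)}$. For large $N$, $\lambda/D^2\le\kappa^2/(4v)$, and integration of this tail yields
$$
\mathbb E\bigl[e^{\lambda U^2/D^2}\mathbf 1\{U>s_0\}\bigr]\le2e^{-\kappa^2s_0^2/(4v)}=o(1/n).
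$$
Both distance tests pass with probability $1-o(1)$.

*Inner products.* Given $W_j$ with $\|W_j\|\le D$, concentration gives
$$
\Pr\bigl(|\langle X_i-m,W_j\rangle|>D\sqrt{6v\log n}\bigr)\le2n^{-3}\qquad(i\ne j).
$$
With probability $1-o(1)$, all pairs therefore satisfy
$$
|\langle W_i,W_j\rangle|\le\epsilon_nD^2,\qquad \epsilon_n=\sqrt{6v\log n/V}+n^{-1/3}\to0 . \tag{9}
$$
Thus Step 2 passes.

*Votes.* Let $\|\theta\|\le r$. Then $|\langle\theta,m-\widehat m\rangle|\le\lambda n^{-1/3}=o(1)$. The margin condition and Jensen's inequality give
$$
\mathbb E\bigl[\chi_y(X)e^{\langle\theta,W\rangle}\bigr]\ge\gamma\,\mathbb Ee^{\langle\theta,W\rangle}\ge\gamma-o(1).
$$
Clipping changes this mean by at most
$$
e^{-\kappa\lambda}\,\mathbb Ee^{2\langle\theta,W\rangle}\le e^{-\kappa\lambda+2vr^2+o(1)}=o(1),
$$
because $vr^2=v\lambda^2/D^2=o(\lambda)$. These estimates are uniform in $\theta$.

The map $s\mapsto e^{\min\{s,\kappa\lambda\}}$ is $e^{\kappa\lambda}$-Lipschitz and equals one at zero. Moreover, $\mathbb E\|W\|^2\le D^2$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) bound the expected supremum over $\theta$ of the sampling error in Step 4 by
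$$
\frac{2+4e^{\kappa\lambda}rD}{\sqrt n}\le\frac{2+4n^\kappa\log n}{\sqrt n}=o(1).
$$
Markov's inequality and a union bound over labels show that Step 4 accepts with probability $1-o(1)$. ∎

**An efficient version.** Put $\widehat C=\frac1n\sum_iW_iW_i^\top$. By the same Lipschitz bound and Cauchy–Schwarz, Step 4 is implied by
$$
\min_{y\ne A}\frac1n\sum_i\chi_y(X_i)-e^{\kappa\lambda}r\,\|\widehat C\|_{\rm op}^{1/2}>\frac\gamma2 .
$$
Using this test in its place preserves soundness. Applying Gershgorin's theorem to the Gram matrix and using (9) gives $\|\widehat C\|_{\rm op}\le2\epsilon_nD^2$. The subtracted term is then at most $n^\kappa\lambda\sqrt{2\epsilon_n}$. It tends to zero if $N\le(V/v)^k$ for a fixed $k$ and $\kappa<\min\{1/6,1/(4k)\}$. For such budgets, one eigenvalue computation replaces the minimization over $\theta$ and attains the same radius.

## Appendix D Limits of weaker access

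Again take $a=0$ and $\sigma=1$. Let $\mu$ be a nonzero measure with density at most a constant multiple of $e^{-\|x\|^2/2}$. After scaling, it defines a randomized filter with $Q_c(dx)\propto e^{\langle c,x\rangle}\mu(dx)$. We describe filters by such measures and fix a label $B\ne A$.

*Proof of Proposition 5.* Let $\mu=\mathbf 1_Ke^{-\|x\|^2/2}dx$, and let $r$ be the radius of $\mathcal T$. Choose $0<t_1<t_2<r$. For large $L$, the three terms of
$$
\mu_L=\mu+e^{-Lt_1}\mu(\cdot-Le_1)+e^{-L(t_1+t_2)}\mu(\cdot-2Le_1)
$$
have disjoint bounded supports. Label the middle copy $B$, and let the other two copies inherit the labels of $f$. At a center with first coordinate $c_1$, the copies have relative weights
$$
1\ :\ e^{L(c_1-t_1)}\ :\ e^{L(2c_1-t_1-t_2)} .
$$
As $L\to\infty$, the middle copy dominates when $t_1<c_1<t_2$. By Lemma 7, the alternative is accepted with probability at most $\delta$ for large $L$.

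When $c_1\notin[t_1,t_2]$, the first or third copy dominates, and the label law converges to that of the original instance. At $c=0$, the joint law of point and label converges in total variation. In both access models, (4) and dominated convergence give
$$
\Pr(\text{accept})\le\delta+\mathbb E\,\#\{\text{queries with }c_1\in[t_1,t_2]\}.
$$
Among $k$ disjoint closed intervals in $(0,r)$, one makes the last term at most $N/k$. Let $k\to\infty$. ∎

*Proof of Proposition 6.* Let $\tau$ be the uniform probability measure on the unit ball, and let $G$ be a standard Gaussian vector. Label every point $A$ and set
$$
\mu=\tau+e^{-k}\,\tau*\mathcal N(0,I_d/4),\qquad k=\frac{\sqrt d}2+\frac18 .
$$
The Laplace transform of $\mu$ is $\widehat\tau(c)(1+e^{-k+\|c\|^2/8})$, where $1\le\widehat\tau(c)\le e^{\|c\|}$. Occupancy is proportional to this transform times $e^{-\|c\|^2/2}$, so $\Delta\le3/2+\log2<3$. The transform is at least one, and Gaussian concentration gives $\mathbb Ee^{\|G\|/2}\le e^k$. Hence
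$$
S\le\int e^{\|x\|}\mu(dx)\le e\bigl(1+e^{-k}\,\mathbb Ee^{\|G\|/2}\bigr)\le2e .
$$
Theorem 2 now gives the $O(d)$ budget.

For the lower bound, form a random alternative. Add $e^{-\sqrt d/5}\tau(\cdot-G/4)$ to $\mu$, and label the unit ball around $G/4$ with $B$. At $b=G/\|G\|$, the weight of $B$ is at least $\widehat\tau(b)e^{\|G\|/4-\sqrt d/5}$, while that of $A$ is at most $2\widehat\tau(b)$. With probability $1-o(1)$ over $G$, Lemma 7 therefore applies.

The two answer laws at a center $c$ differ in total variation by at most
$$
Q_c\{x:\|x-G/4\|\le1\}+\frac{e^{-\sqrt d/5+\langle c,G\rangle/4}}{1+e^{-k+\|c\|^2/8}} .
$$
Average over $G$. A centered ball has the largest Gaussian mass among its translates, so the first term contributes at most $\Pr(\|G\|\le4)\le e^{-d}$ for large $d$. For the second, use $\mathbb Ee^{\langle c,G\rangle/4}=e^{\|c\|^2/32}$ and $1+y\ge y^{1/4}$. Its contribution is at most
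$$
e^{-\sqrt d/5+k/4}=e^{-3\sqrt d/40+1/32},
$$
uniformly in $c$. The queries under the original instance are independent of $G$. Averaging (4) over $G$ and using $1/14<3/40$ gives acceptance probability at most $\delta+o(1)$. ∎
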